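\documentclass[runningheads,envcountsame]{llncs}

\usepackage{amsmath, amssymb}
\usepackage{geometry}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\DNF}{\operatorname{DNF}}
\newcommand{\AECR}{\operatorname{AECR}}
\newcommand{\AAPR}{\operatorname{AAPR}}
\newcommand{\ROR}{\operatorname{RR}}
\newcommand{\ew}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\prob}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof that Dual Next-Fit Beats One Half\\ on Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dual Next-Fit Beats One Half on Random Inputs}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bin covering asks us to form as many groups of total size at least one as possible from a list of items. The online algorithm Dual Next-Fit works on one group at a time and has worst-case ratio $1/2$. Fischer and R\"oglin proved that its asymptotic expected competitive ratio on i.i.d.\ items from any discrete distribution is at least $1/2+\epsilon$, where $\epsilon>0$ is a tiny absolute constant.

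We give a short, self-contained proof of this theorem, which applies one consequence of Wald's equation at two bin levels. It yields $\epsilon=1/160$ and holds for every distribution on $[0,1]$ with positive mean. By a separate short argument, the asymptotic random-order ratio of Dual Next-Fit equals the infimum of its asymptotic expected competitive ratios over discrete distributions, so it satisfies the same bound.
\end{abstract}

\section{Introduction}

An instance of the \emph{bin covering problem} is a list of items with sizes in $[0,1]$. A set of items, called a bin, is \emph{covered} if its total size is at least $1$, and we look for as many disjoint covered bins as possible. In the online version every item must be assigned before the next one is shown.

The algorithm \textsc{Dual Next-Fit} ($\DNF$) keeps one bin open and replaces it by an empty one as soon as it is covered. Each of its bins has total size less than $2$, so asymptotically it covers at least half as many bins as the optimum. In the worst case this is tight~\cite{AssmannJKL84}.

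The main theorem of Fischer and R\"oglin~\cite[Theorem~16]{FischerR16} says that on i.i.d.\ inputs the ratio exceeds $1/2$ by a constant that does not depend on the (discrete) distribution. In this article we give a simpler proof with a larger constant. The only probabilistic results we quote are the strong law of large numbers and Wald's equation.

\subsection{Performance Measures}

We use the measures of~\cite{FischerR16}. Let $\DNF(L)$ and $\OPT(L)$ be the numbers of bins covered on a list $L$ by $\DNF$ and by an optimal offline solution. Throughout, $F$ is a distribution on $[0,1]$ with positive mean. This excludes only the case that all items have size $0$, in which no bin can be covered. Let $I_n=(X_1,\ldots,X_n)$ be a list of independent samples from $F$.

\begin{definition}
The \emph{asymptotic expected competitive ratio} and the \emph{asymptotic average performance ratio} of $\DNF$ on $F$ are
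\[
\AECR(\DNF,F)=\liminf_{n\to\infty}\frac{\ew{\DNF(I_n)}}{\ew{\OPT(I_n)}}
\quad\text{and}\quad
\AAPR(\DNF,F)=\liminf_{n\to\infty}\ew{\frac{\DNF(I_n)}{\OPT(I_n)}},
\]
where $0/0$ is read as $1$. We write $\AECR(\DNF)$ for the infimum of $\AECR(\DNF,F)$ over all \emph{discrete} $F$, i.e., those with finitely many rational sizes and rational probabilities.
\end{definition}

\begin{definition}
With $\sigma(L)$ denoting a uniformly random reordering of $L$, the \emph{asymptotic random-order ratio} of $\DNF$ is
\[
\ROR(\DNF)=\liminf_{\OPT(L)\to\infty}\frac{\ew{\DNF(\sigma(L))}}{\OPT(L)}.
\]
\end{definition}

\subsection{Related Work}

Csirik et al.~\cite{CsirikFGK91} linked $\DNF$ to renewal theory and obtained the ratio $2/e$ for uniformly distributed sizes. Fischer and R\"oglin~\cite{FischerR16} proved $1/2+\epsilon\le\AECR(\DNF)\le 2/3$; their estimates give an $\epsilon$ of order $10^{-25}$. For the lower bound they model $\DNF$ as a Markov chain and reduce to distributions that can be packed perfectly. They then group the small items and use a coupon-collector estimate to show that, with constant probability, these items reach the complement of a median large item before any large item arrives.

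We keep two of their ideas: using Wald's equation, and looking at the level complementary to a quantile of the item sizes. The Markov chain, the reduction, the grouping and the coupon collector are not needed. Combining Wald's equation with an integrated subadditivity inequality is a device from Lorden's proof of his overshoot bound~\cite{Lorden}, although we do not use that bound. Weighting the items in order to bound $\OPT$ is a classical technique~\cite{JohnsonDUGG74}.

The random-order ratio is due to Kenyon~\cite{Kenyon96}, and Christ et al.~\cite{ChristFL14} studied it for bin covering. The equality $\ROR(\DNF)=\AECR(\DNF)$ is conjectured in~\cite{FischerR16}, and is obtained there for lists of length $N$ and total size $\omega(N^{2/3})$. Fischer and R\"oglin later showed that $\ROR(\DNF)>1/2$~\cite{FischerR18}; see also Fischer's thesis~\cite{Fischer19}. We have not compared our arguments with the proofs in these two later works, and we claim no priority for the result of Section~\ref{section:RandomOrder}.

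\subsection{Definitions and Notation}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution $F$, and let $S_k=X_1+\ldots+X_k$, with $S_0=0$. For $x\ge0$ we set
\[
T_x=\min\{k\ge0 : S_k\ge x\}
\qquad\text{and}\qquad
u(x)=\ew{T_x}=\sum_{k\ge0}\prob{S_k<x}.
\]
Thus $u(x)$ is the expected number of items needed to reach level $x$, and $u(0)=0$. It is finite because $X$ exceeds some positive constant with positive probability. The rate at which the optimum covers bins is
\[
\gamma=\limsup_{n\to\infty}\frac{\ew{\OPT(I_n)}}{n}.
\]
Finally, $z^+=\max(z,0)$.

\subsection{Outline and Our Results}

In Section~\ref{section:Basic} we express the ratio of $\DNF$ in terms of $\gamma$ and $u(1)$. In Section~\ref{section:LowerBound} we prove the main theorem: both i.i.d.\ ratios are at least $81/160$ for every distribution on $[0,1]$ with positive mean. These two sections contain the whole proof. Section~\ref{section:RandomOrder} is a supplement showing that $\ROR(\DNF)=\AECR(\DNF)$. Section~\ref{section:Conclusions} says what remains open.

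\section{Basic Statements}\label{section:Basic}

We use \emph{Wald's equation} in the following form. If $Y_1,Y_2,\ldots$ are i.i.d., $T$ is a stopping time for them with finite mean, and $f(Y_1)$ is integrable, then $\mathbb{E}[\sum_{i=1}^T f(Y_i)]=\ew{T}\,\ew{f(Y_1)}$.

The function $u$ is \emph{subadditive}, i.e., $u(y+z)\le u(y)+u(z)$. Indeed, the items after time $T_y$ are again i.i.d., and it takes $u(z)$ of them in expectation to add at least $z$ to the level.

\begin{lemma}\label{lemma:Ratio}
We have $0<\gamma\le\ew{X}$ and
\[
\AAPR(\DNF,F)\ge\AECR(\DNF,F)=\frac{1}{\gamma\,u(1)}.
\]
\end{lemma}

\begin{proof}
The numbers of items in the successive bins of $\DNF$ are independent copies of $T_1$. By the strong law of large numbers, $\DNF(I_n)/n\to1/u(1)$ almost surely. As $\DNF(I_n)/n\le1$, the expectations converge as well. Since $\DNF(I_n)\le\OPT(I_n)\le S_n$, the bounds on $\gamma$ and the equality follow. For the inequality, Cauchy--Schwarz and bounded convergence give
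\[
\ew{\frac{\DNF(I_n)}{\OPT(I_n)}}\cdot\frac{\ew{\OPT(I_n)}}{n}
\ge\left(\ew{\sqrt{\DNF(I_n)/n}}\right)^2\longrightarrow\frac1{u(1)}.
\]
\qed
\end{proof}

\section{A Lower Bound for Dual Next-Fit on Arbitrary Distributions}\label{section:LowerBound}

\begin{theorem}\label{thm:Main}
For every distribution $F$ on $[0,1]$ with positive mean,
\[
\AAPR(\DNF,F)\ge\AECR(\DNF,F)\ge\frac{81}{160}=\frac12+\frac1{160}.
\]
In particular, $\AECR(\DNF)\ge\frac12+\frac1{160}$.
\end{theorem}

Wald's equation and $S_{T_1}<2$ give $u(1)\,\ew{X}\le2$, which is the ratio $1/2$. This estimate has slack whenever the last item arrives at a bin that is far from full. The following lemma measures the slack, for an arbitrary target level $x$.

\begin{lemma}\label{lemma:Wald}
For $x>0$ and $0\le y\le x$,
\[
u(x)\,\ew{\min(X/x,1)}+\prob{X\ge x-y}\left(\frac{u(x)}2-u(y)\right)^{+}\le2.
\]
\end{lemma}

\begin{proof}
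Let $G=x-S_{T_x-1}>0$ be the gap that the last item has to close. For every $c>0$ we have $\sum_{i=1}^{T_x}\min(X_i,c)\le S_{T_x-1}+c$, so Wald's equation gives
\begin{equation}\label{eqn:Wald}
u(x)\,\ew{\min(X,c)}+\ew{G}\le x+c.
\end{equation}
If $y\le S_k<x$ and $X_{k+1}\ge x-y$, then $T_x=k+1$ and $G=x-S_k$. These events are disjoint for different $k$, and $X_{k+1}$ is independent of $S_k$. Hence
\[
\ew{G}\ge\prob{X\ge x-y}\cdot D,
\qquad\text{where}\quad
D=\sum_{k\ge0}\ew{(x-S_k)^+\,\ind{S_k\ge y}}\ge0.
\]
Using first $(x-S_k)^+=\int_0^x\ind{S_k<z}\,dz\le x$ and then subadditivity, we obtain
\[
D\ge\int_0^xu(z)\,dz-x\,u(y)
=\int_0^x\frac{u(z)+u(x-z)}2\,dz-x\,u(y)
\ge x\left(\frac{u(x)}2-u(y)\right).
\]
Now take $c=x$ in (\ref{eqn:Wald}) and divide by $x$.
\qed
\end{proof}

We apply the lemma twice. The first application shows that a suitable level $a$ is reached early. The second shows that items of size at least $1-a$ then produce enough slack.

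\begin{proof}[Theorem \ref{thm:Main}]
By Lemma~\ref{lemma:Ratio} it suffices to show $\gamma\,u(1)\le160/81$. Let $b\in[0,1]$ be an upper $\gamma/4$-quantile of $F$, that is,
\[
\prob{X>b}\le\gamma/4\le\prob{X\ge b},
\]
and let $a=1-b$.

If $b<3/5$, then $\ew{\min(X,3/5)}\ge\ew{X}-\frac25\,\prob{X>b}\ge\frac9{10}\gamma$. So (\ref{eqn:Wald}) with $x=1$ and $c=3/5$ gives $\gamma\,u(1)\le16/9<160/81$. We may therefore assume $a\le2/5$.

We claim that
\begin{equation}\label{eqn:Early}
\gamma\,u(a)\le 8/9.
\end{equation}
This is trivial if $a=0$. Otherwise, give an item of size $s$ the weight
\[
w(s)=\begin{cases}s/a&\text{if }s<a,\\ 3/2&\text{if }s\ge a.\end{cases}
\]
Lemma~\ref{lemma:Wald} with $x=a$ and $y=0$ says precisely that $u(a)\,\ew{w(X)}\le2$. To bound $\ew{w(X)}$ from below, consider any covered bin and let $s$ be the size of its largest item.
\begin{itemize}
\item If $s<a$, the bin has weight at least $1/a\ge5/2$.
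\item If $a\le s\le b$, the other items have total size at least $a$, and hence total weight at least $1$. Again the bin has weight at least $5/2$.
\item If $s>b$, then $s\ge a$, and the bin has weight at least $3/2$.
\end{itemize}
Summing over the bins of an optimal solution yields
\[
\frac52\OPT(I_n)\le\sum_{i=1}^n\left(w(X_i)+\ind{X_i>b}\right).
\]
Thus $\ew{w(X)}\ge\frac52\gamma-\frac14\gamma=\frac94\gamma$, which proves (\ref{eqn:Early}).

Finally, apply Lemma~\ref{lemma:Wald} with $x=1$ and $y=a$. By $\ew{X}\ge\gamma$, the choice of $b$, and (\ref{eqn:Early}),
\[
2\ge\gamma\,u(1)+\frac\gamma4\left(\frac{u(1)}2-u(a)\right)\ge\frac98\,\gamma\,u(1)-\frac29.
\]
Hence $\gamma\,u(1)\le160/81$.
\qed
\end{proof}

\section{Connection to the Random-order Ratio}\label{section:RandomOrder}

The bound carries over to adversarial items that arrive in random order.

\begin{theorem}\label{thm:RandomOrder}
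We have $\ROR(\DNF)=\AECR(\DNF)$. In particular, $\ROR(\DNF)\ge81/160$.
\end{theorem}

The inequality $\ROR(\DNF)\le\AECR(\DNF)$ is Kenyon's observation~\cite{Kenyon96} (see also~\cite{FischerR16}). For the converse we shift a sorted sample against the sorted list, in the spirit of linear grouping~\cite{VegaL81}.

\begin{lemma}\label{lemma:Shift}
For every $\delta\in(0,1)$ there is a constant $K_\delta$ with the following property. If $L$ is a list of length $N$, $F$ is the distribution of a uniformly chosen entry of $L$, and $n\le(1-\delta)N$, then
\[
\ew{\DNF(\sigma(L))}\ge\ew{\DNF(I_n)}-K_\delta.
\]
\end{lemma}

\begin{proof}
On any list, $\DNF$ finds the maximum number of disjoint blocks of consecutive items, each of total size at least $1$. Indeed, by induction its $k$-th bin ends no later than the $k$-th block of any such family. So enlarging or inserting items never decreases the value of $\DNF$, and deleting an item decreases it by at most one.

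Let $a_1\ge\ldots\ge a_N$ be the entries of $L$. Generate $I_n$ from $n$ independent uniform indices in $\{1,\ldots,N\}$, and let $j_1\le\ldots\le j_n$ be these indices in sorted order. Let $C_k$ count those that are at most $k$, and put $M=\max_k(C_k-k)^+$. Then $i\le C_{j_i}\le j_i+M$, and so $a_{j_i}\le a_{i-M}$ for $M<i\le n$.

Given $j_1,\ldots,j_n$, the list $I_n$ is a uniformly random ordering of $a_{j_1},\ldots,a_{j_n}$. Delete the items $a_{j_i}$ with $i\le M$ and enlarge every other $a_{j_i}$ to $a_{i-M}$. Then insert $a_{n-M+1},\ldots,a_N$ one by one at uniformly random positions. The result is distributed as $\sigma(L)$, and at most $M$ bins are lost.

It remains to bound $\ew{M}$. Every integer $m$ satisfies $\delta m^+\le(1+\delta)^m$, and
\[
\ew{(1+\delta)^{C_k-k}}=\frac{(1+\delta k/N)^n}{(1+\delta)^k}\le\rho^k,
\qquad\text{where}\quad\rho=\frac{e^{\delta-\delta^2}}{1+\delta}<1.
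\]
Therefore $\ew{M}\le\sum_{k=1}^N\ew{(C_k-k)^+}\le\delta^{-1}\sum_{k\ge1}\rho^k=:K_\delta$.
\qed
\end{proof}

\begin{proof}[Theorem \ref{thm:RandomOrder}]
Let $L$ be a list of length $N$ with $\OPT(L)\ge1$. We may assume that its entries are rational, because rounding the irrational ones up by sufficiently little does not change which sets of items are covered. The distribution $F$ of Lemma~\ref{lemma:Shift} is then discrete. By the strong law of large numbers, $I_m$ almost surely contains the items of $m/N-o(m)$ disjoint copies of $L$, so $\gamma\ge\OPT(L)/N$.

Fix $\delta\in(0,1)$ and let $n=\lfloor(1-\delta)N\rfloor$. On the infinite input $X_1,X_2,\ldots$, the first $\DNF(I_n)+1$ bins use at least $n+1$ items. This number of bins is a bounded stopping time for the sequence of their item counts. Wald's equation and Lemma~\ref{lemma:Ratio} give
\[
\ew{\DNF(I_n)}+1\ge\frac{n+1}{u(1)}\ge(1-\delta)\frac{\OPT(L)}{\gamma\,u(1)}\ge(1-\delta)\AECR(\DNF)\OPT(L).
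\]
We apply Lemma~\ref{lemma:Shift}, let $\OPT(L)\to\infty$, and then let $\delta\to0$. This shows $\ROR(\DNF)\ge\AECR(\DNF)$.

Conversely, let $0<r<\ROR(\DNF)$. Then there is a constant $K$ such that $\ew{\DNF(\sigma(L))}\ge r\OPT(L)-K$ for all lists $L$. For any $F$, the distribution of $I_n$ is invariant under reordering, so averaging over $L=I_n$ gives $\ew{\DNF(I_n)}\ge r\,\ew{\OPT(I_n)}-K$. Since $\ew{\OPT(I_n)}\to\infty$, we get $\AECR(\DNF,F)\ge r$.
\qed
\end{proof}

\section{Conclusions and Further Research}\label{section:Conclusions}

One renewal inequality, used at the levels $a$ and $1$, is enough to separate the i.i.d.\ performance of $\DNF$ from its worst case. Together with the upper bound of~\cite{FischerR16}, our results give
\[
\frac{81}{160}\le\AECR(\DNF)=\ROR(\DNF)\le\frac23.
\]
Fischer and R\"oglin conjecture that the true value is $2/3$, and we do not settle this. By Lemma~\ref{lemma:Ratio} and Theorem~\ref{thm:RandomOrder}, proving $\gamma\,u(1)\le3/2$ for all discrete distributions would settle it in both models.

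\end{document}
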